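\documentclass{article}
\usepackage{natbib}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\DT}{\Delta t}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\vec}[1]{\mathbf{#1}}

\title{A short convergence proof for the Newton method in an implicit
solver for degenerate parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Donatelli, Semplice and Serra-Capizzano studied an implicit finite
difference scheme for $u_t=(D(u)u_x)_x$, $D\ge0$. They proved that the
Newton method, started from the previous time level, converges for
$\DT\le Ch$. The constant $C$ does not depend on the mesh size $h$, as
long as the discrete space and time derivatives of that level are
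bounded. We give a short self-contained proof, based on one algebraic
identity, the discrete maximum principle and a geometric series. It
does not use the Kantorovich theorem, it needs $D'$ to be only locally
bounded, and it extends to two dimensions. As a complement, we show
that in one dimension the bound on the space derivative alone suffices.

\noindent{\bf AMS SC: 65H10, 65M22 (65M06, 35K65)}
\end{abstract}

\section{Introduction}

This note concerns the nonlinear diffusion equation
\begin{equation}\label{eq:parab}
\frac{\partial u}{\partial t}=\nabla\cdot\left(D(u)\nabla u\right),
\end{equation}
whose coefficient is allowed to vanish. Throughout, we assume that
$D:\R\to[0,\infty)$ is differentiable and that $D'$ is bounded on
bounded sets. This holds in particular if $D'$ is Lipschitz continuous.
For the theory of \eqref{eq:parab} and its applications, starting from
flows in porous media, we refer to \citet{Vaz}.

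An implicit scheme for \eqref{eq:parab} leads to a nonlinear system at
each time level, and one would like to know how large $\DT$ can be if
the Newton method is to solve it. The main theorem of
\citet[Theorem~2.7]{DSS} gives the condition $\DT\le Ch$, with $C$
independent of $h$, for backward Euler with centred differences. (We
follow the numbering of that preprint; the journal version is
\citet{DSS11}.) Its proof checks the three hypotheses of the
Kantorovich theorem \citep[see][]{OR}. To this end the inverse Jacobian
is bounded through Taylor expansions of its entries, a diagonal
splitting and a Neumann series. The first correction and the Lipschitz
constant of the Jacobian are then estimated in turn. We know of no
different proof.

In the literature, the same route is followed by \citet{Sem} for the
Crank--Nicolson scheme, and the Kantorovich theorem is also the tool of
\citet{BC} for a parametrized Richards equation. Regularized mixed
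finite element schemes are treated by \citet{RPK}. Other works replace
the Newton method by linearly convergent iterations
\citep[see e.g.][]{Both,JMP}.

Here we compare the nonlinear system directly with the linear one
obtained by freezing $D$. By the maximum principle, the inverse of the
frozen matrix has $l^\infty$ norm at most $1$. The error due to
freezing consists of a single term, which is small when $\DT/h$ is
small. These two facts force each Newton step to halve the residual.
No entry of the Jacobian has to be computed, and its continuity plays
no role.

The ingredients have known sources. The frozen matrix and the choice of
the $l^\infty$ norm come from \citet{DSS}, who also observe in their
Remark~2.1, for the purposes of spectral analysis, that the rest of the
Jacobian is $O(\DT/h)$. The maximum principle is the usual diagonal
dominance argument \citep[see][]{Var}. The geometric series argument,
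which we write out in full, is a variant of the classical one of
\citet{Gra} and \citet{Bar}; see also \citet{Kel}. What we add is that
they suffice for the theorem, once combined through the identity
\eqref{eq:key} below.

The note is arranged as follows. Subsections \ref{ssec:FD} and
\ref{ssec:newton} contain the scheme, the complete proof of the theorem
and a comparison of the hypotheses with the original ones. Subsection
\ref{ssec:lip}, which is not needed for that proof, removes one of the
hypotheses. Section \ref{sec:2D} covers two dimensions and Section
\ref{sec:concl} concludes.

\section{The numerical method in one dimension}

\subsection{Finite difference discretization}\label{ssec:FD}

Let $x_k=a+kh$, $k=0,\dots,N+1$, with $h=(b-a)/(N+1)$, and put
$\lambda=\DT/h^2$. The Dirichlet conditions are imposed by extending
each $\vec w\in\R^N$ with $w_0=w_{N+1}=0$. We write $\|\cdot\|$ for the
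$l^\infty$ norm and set
\[
[\vec w]=\max_{0\le k\le N}|w_{k+1}-w_k|,
\qquad\text{so that}\qquad
[\vec w]\le2\|\vec w\|,\quad \|\vec w\|\le\frac{b-a}{h}\,[\vec w].
\]
For a coefficient vector $\vec c=(c_0,\dots,c_{N+1})$ of any sign, let
\begin{equation}\label{eq:L}
(L_{\vec c}\vec w)_k=\sum_{j=k\pm1}\frac{c_j+c_k}{2}\,(w_j-w_k),
\qquad k=1,\dots,N.
\end{equation}
With $D(\vec u)=(D(u_0),\dots,D(u_{N+1}))$, the matrix $L_{D(\vec u)}$
is the one used by \citet{DSS}. The expression \eqref{eq:L} is bilinear
in $(\vec c,\vec w)$ and satisfies
\begin{align}
\|L_{\vec c}\vec w\|&\le2\|\vec c\|\,[\vec w],\label{eq:bound}\\
\|\vec w-\lambda L_{\vec c}\vec w\|&\ge\|\vec w\|
\qquad\text{if }\vec c\ge0.\label{eq:max}
\end{align}
The first inequality is read off from \eqref{eq:L}. For the second,
change the sign of $\vec w$ if necessary and pick $k$ with
$w_k=\|\vec w\|$: then $(L_{\vec c}\vec w)_k\le0$.

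\subsection{The nonlinear system and the Newton iteration}
\label{ssec:newton}

Write $\vec v=\vec u^{n-1}$ for the previous time level. The new level
$\vec u^n$ is a zero of
\begin{equation}\label{eq:F}
F(\vec u)=X(\vec u)\vec u-\vec v,
\qquad X(\vec u)=I-\lambda L_{D(\vec u)},
\end{equation}
and it is sought by the Newton iteration
\begin{equation}\label{eq:newton}
\vec u^{(0)}=\vec v,\qquad
\vec u^{(s+1)}=\vec u^{(s)}-F'(\vec u^{(s)})^{-1}F(\vec u^{(s)}).
\end{equation}
By bilinearity, for all $\vec u$ and $\vec w$,
\begin{equation}\label{eq:key}
F(\vec w)-F(\vec u)-X(\vec u)(\vec w-\vec u)
=-\lambda L_{D(\vec w)-D(\vec u)}\,\vec w .
\end{equation}
We need one auxiliary result, in which $F$, $X$ and the norm on $\R^N$
may be arbitrary.

\begin{lemma}\label{lem:half}
Let $F:\R^N\to\R^N$ be differentiable, let $\|F(\vec v)\|\le r$ with
$r>0$, and let $B$ be the closed ball with centre $\vec v$ and radius
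$5r/2$. Suppose that there are matrices $X(\vec u)$ such that, for all
$\vec u,\vec w\in B$ and $\vec d\in\R^N$,
\begin{subequations}\label{eq:hp}
\begin{gather}
\|X(\vec u)\vec d\|\ge\|\vec d\|,\label{eq:hpa}\\
\|F(\vec w)-F(\vec u)-X(\vec u)(\vec w-\vec u)\|
\le\tfrac15\|\vec w-\vec u\|.\label{eq:hpb}
\end{gather}
\end{subequations}
Then the iterates \eqref{eq:newton} are well defined and converge to
the unique zero $\vec u^*$ of $F$ in $B$, with
$\|\vec u^{(s)}-\vec u^*\|\le\frac52\,2^{-s}r$.
\end{lemma}

\begin{proof}
Let $\vec u$ be interior to $B$. Taking $\vec w=\vec u+t\vec d$ in
\eqref{eq:hpb} and letting $t\to0$, we get
\begin{equation}\label{eq:jac}
\|F'(\vec u)\vec d-X(\vec u)\vec d\|\le\tfrac15\|\vec d\|.
\end{equation}
Hence $\|F'(\vec u)\vec d\|\ge\frac45\|\vec d\|$ by \eqref{eq:hpa}. So
the correction $\vec d=-F'(\vec u)^{-1}F(\vec u)$ exists and
$\|\vec d\|\le\frac54\|F(\vec u)\|$. If $\vec u+\vec d\in B$, then
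\eqref{eq:hpb} and \eqref{eq:jac} give
\[
\|F(\vec u+\vec d)\|
=\|F(\vec u+\vec d)-F(\vec u)-F'(\vec u)\vec d\|
\le\tfrac25\|\vec d\|\le\tfrac12\|F(\vec u)\|.
\]
Thus, if $\vec u^{(0)},\dots,\vec u^{(s)}$ are interior to $B$, we have
\[
\|F(\vec u^{(j)})\|\le2^{-j}r,\qquad
\|\vec u^{(j+1)}-\vec u^{(j)}\|\le\tfrac54\,2^{-j}r,
\qquad 0\le j\le s.
\]
These steps add up to less than $5r/2$, so $\vec u^{(s+1)}$ is interior
too. By induction the two bounds hold for all $j$, and the iterates
converge at the stated rate to a zero of $F$. It is unique in $B$,
since \eqref{eq:hp} implies
$\|F(\vec w)-F(\vec u)\|\ge\frac45\|\vec w-\vec u\|$.
\end{proof}

\begin{theorem}\label{th:main}
Assume that $\vec v=\vec u^{n-1}$ satisfies, for some $M_1,M_2>0$,
\begin{equation}\label{eq:reg}
[\vec v]\le M_1h,\qquad \|L_{D(\vec v)}\vec v\|\le M_2h^2 .
\end{equation}
Let $K>0$ bound $|D'|$ on $J=\{y:|y|\le(b-a)M_1+3M_2\}$ and define the
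constant, independent of $h$,
\begin{equation}\label{eq:C}
C=\min\left\{\frac1{20KM_1},\ \frac1{10\sqrt{KM_2}},\
\frac1{b-a}\right\}.
\end{equation}
If $0<\DT\le Ch$, the Newton method for \eqref{eq:F} started from
$\vec u^{n-1}$ is well defined and converges to a zero $\vec u^n$ of
$F$, with
\[
\|\vec u^{(s)}-\vec u^n\|\le\tfrac52\,2^{-s}M_2\DT .
\]
\end{theorem}

\begin{proof}
Since $F(\vec v)=-\lambda L_{D(\vec v)}\vec v$, we can take $r=M_2\DT$
in Lemma \ref{lem:half}. Condition \eqref{eq:hpa} is \eqref{eq:max}.
Every $\vec w\in B$ has its entries in $J$, because $\DT\le1$, and
satisfies $[\vec w]\le M_1h+5M_2\DT$. By \eqref{eq:bound}, for
$\vec u,\vec w\in B$ the right-hand side of \eqref{eq:key} has norm at
most
\[
2\lambda K[\vec w]\,\|\vec w-\vec u\|
\le\left(2KM_1C+10KM_2C^2\right)\|\vec w-\vec u\|
\le\tfrac15\|\vec w-\vec u\|,
\]
which is \eqref{eq:hpb}.
\end{proof}

\begin{remark}[The original hypotheses]\label{rem:hp}
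In \citet{DSS} the assumptions on $\vec u^{n-1}$ appear in the proof of
Theorem~2.7 and not in its statement. That proof applies their
Proposition~2.3, where $\vec u^{n-1}$ samples a solution $u$ with
Lipschitz continuous derivative; their Remark~2.4 relaxes this to a
Lipschitz continuous $u$. In either case the first bound in
\eqref{eq:reg} holds. The proof also uses
$\|\vec u^{n-1}-\vec u^{n-2}\|\le C_2\DT$. Since
$\vec u^{n-1}-\vec u^{n-2}=\lambda L_{D(\vec v)}\vec v$, this is exactly
the second bound, with $M_2=C_2$.

If $u_x$ is Lipschitz continuous, the second bound also follows without
reference to $\vec u^{n-2}$, from
\[
(L_{D(\vec v)}\vec v)_k=D(v_k)(v_{k-1}-2v_k+v_{k+1})
+\frac12\sum_{j=k\pm1}\bigl(D(v_j)-D(v_k)\bigr)(v_j-v_k).
\]
Both terms are $O(h^2)$, even if $\vec v$ matches the sampling of $u$
only up to $O(h^2)$. Therefore Theorem \ref{th:main} contains the
original theorem. It drops the requirements that $h$ be small and that
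$D'$ be Lipschitz continuous.
\end{remark}

\begin{remark}[Some regularity is necessary]
The theorem is false for merely bounded $\vec v$. Differentiating
\eqref{eq:key}, with products of vectors taken entrywise, we have
\begin{equation}\label{eq:Fprime}
F'(\vec u)\vec d=X(\vec u)\vec d-\lambda L_{D'(\vec u)\vec d}\,\vec u .
\end{equation}
Take $D(u)=1-\cos u$, $v_j=3\pi/2$ for one index $1<j<N$, and $v_k=0$
otherwise. Then $F'(\vec v)$ is the identity, except for the block
\[
\begin{bmatrix}
1+\alpha&-\beta&0\\ -\alpha&1+2\beta&-\alpha\\ 0&-\beta&1+\alpha
\end{bmatrix},
\qquad \alpha=\frac\lambda2,\quad \beta=\frac{(2-3\pi)\lambda}{4}.
\]
The determinant $(1+\alpha)(1+\alpha+2\beta)$ vanishes for
$\DT=2h^2/(3\pi-3)$, which is below any given $Ch$ when $h$ is small.
\end{remark}

\begin{remark}[Quadratic convergence]
Suppose that $D'$ has Lipschitz constant $K'$ on $J$. For a Newton step
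from $\vec u$ to $\vec w=\vec u+\vec d$, formulae \eqref{eq:key} and
\eqref{eq:Fprime} give
\[
F(\vec w)=-\lambda L_{D(\vec w)-D(\vec u)-D'(\vec u)\vec d}\,\vec u
-\lambda L_{D(\vec w)-D(\vec u)}\,\vec d .
\]
Thus $\|F(\vec w)\|\le\lambda(K'[\vec u]+4K)\|\vec d\|^2$ by
\eqref{eq:bound}. As $\|\vec d\|\le\frac54\|F(\vec u)\|$, the
convergence in Theorem \ref{th:main} is then quadratic.
\end{remark}

\subsection{A complement for Lipschitz data}\label{ssec:lip}

The second bound in \eqref{eq:reg} excludes corners at points where
$D>0$. At the price of a worse constant, it can be removed by applying
Lemma \ref{lem:half} in another norm.

\begin{proposition}\label{prop:lip}
Assume only that $[\vec v]\le M_1h$, with $M_1>0$, and let $K>0$ bound
$|D'(y)|$ for $|y|\le31(b-a)M_1$. If $0<\DT\le h/(4000KM_1)$, the Newton
method for \eqref{eq:F} started from $\vec v$ is well defined and
converges to a zero of $F$.
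\end{proposition}

\begin{proof}
Let $i$ range over the half-integers $\frac12,\dots,N+\frac12$. Put
$\bar c_i=(c_{i-1/2}+c_{i+1/2})/2$ and
$(\delta\vec w)_\xi=w_{\xi+1/2}-w_{\xi-1/2}$, for integer or
half-integer $\xi$. Then
$L_{\vec c}\vec w=\delta(\bar{\vec c}\,\delta\vec w)$. The entries of
$\vec p=\lambda\overline{D(\vec v)}$ are nonnegative, and adjacent ones
differ by at most $\varepsilon=\lambda KM_1h\le1/4000$. Define
\[
\|\vec d\|_*=\max\left\{[\vec d],\
\max_{i,\pm}\frac{|d_{i\pm1/2}|}{1+p_i}\right\}.
\]
We first show that, for any $\vec f=(f_i)$,
\begin{equation}\label{eq:lin}
X(\vec v)\vec d=\delta\bigl((1+\vec p)\vec f\bigr)
\quad\Longrightarrow\quad \|\vec d\|_*\le12\|\vec f\|.
\end{equation}
With $\vec z=\delta\vec d+\vec f$, the equation reads
$\vec d=\delta(\vec p\vec z+\vec f)$. That is, at interior nodes,
\begin{equation}\label{eq:d}
\pm d_{i\pm1/2}=p_{i\pm1}z_{i\pm1}-p_iz_i+f_{i\pm1}-f_i .
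\end{equation}
Changing the signs of $\vec d$ and $\vec f$ if necessary, pick $i$ with
$z_i=\|\vec z\|$. Then
$\pm d_{i\pm1/2}\le\varepsilon\|\vec z\|+2\|\vec f\|$; this is also true
at a boundary node, where $\vec d$ vanishes. Adding the two
inequalities gives $\|\vec z\|\le2\varepsilon\|\vec z\|+5\|\vec f\|$.
Hence $\|\vec z\|\le6\|\vec f\|$ and $[\vec d]\le7\|\vec f\|$. Now, for
every $i$, \eqref{eq:d} yields
$|d_{i\pm1/2}|\le(12p_i+6\varepsilon+2)\|\vec f\|$, and \eqref{eq:lin}
follows.

The map $G=X(\vec v)^{-1}F$ has the same zeros and the same Newton
iterates as $F$. Since $F(\vec v)=-\delta(\vec p\,\delta\vec v)$,
\eqref{eq:lin} gives $\|G(\vec v)\|_*\le r:=12M_1h$. Let $\vec u,\vec w$
lie within $5r/2=30M_1h$ of $\vec v$ in the norm $\|\cdot\|_*$. Then
$[\vec u],[\vec w]\le31M_1h$, so their entries lie in the interval where
$|D'|\le K$. By \eqref{eq:key},
\[
F(\vec w)-F(\vec u)-X(\vec v)(\vec w-\vec u)
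=-\lambda L_{D(\vec w)-D(\vec u)}\vec w
-\lambda L_{D(\vec u)-D(\vec v)}(\vec w-\vec u).
\]
The $i$th entry of $\overline{D(\vec w)-D(\vec u)}$ has modulus at most
$K(1+p_i)\|\vec w-\vec u\|_*$, and likewise for the pair
$\vec u,\vec v$. So the right-hand side equals
$\delta((1+\vec p)\vec f)$, with
\[
\|\vec f\|\le\lambda K\bigl([\vec w]+\|\vec u-\vec v\|_*\bigr)
\|\vec w-\vec u\|_*\le61\varepsilon\|\vec w-\vec u\|_* .
\]
Since $12\cdot61\,\varepsilon<\frac15$, \eqref{eq:lin} shows that Lemma
\ref{lem:half} applies to $G$ in the norm $\|\cdot\|_*$, with the
identity in place of $X(\vec u)$.
\end{proof}

\section{2D generalization}\label{sec:2D}

On the square $[a,b]^2$ with zero boundary values, the five-point
scheme of \citet[Section~5]{DSS} is obtained by summing in \eqref{eq:L}
over the four neighbours $j$ of the node $k$. That paper mentions,
without details, that its analysis extends to this case.

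Let $[\vec w]$ be the largest difference between neighbouring values.
Then \eqref{eq:max} and \eqref{eq:key} hold with the same proofs, while
the factor $2$ in \eqref{eq:bound} becomes $4$. Hence Theorem
\ref{th:main} holds under the two bounds \eqref{eq:reg}, with $2K$ in
place of $K$ in \eqref{eq:C}. On a cube in $\R^m$ one takes $mK$.

\section{Conclusions and future developments}\label{sec:concl}

Under the bounds \eqref{eq:reg}, the convergence of the Newton method
for $\DT\le Ch$ follows from the maximum principle \eqref{eq:max} and
the identity \eqref{eq:key}. Like the original theorem, the result
concerns one time step: the same $C$ serves at all the steps where the
bounds hold with the same constants. We have not studied when the
scheme preserves these bounds over many steps. By Proposition
\ref{prop:lip}, in one dimension it would be enough to control the
discrete slope. Another question left open is whether that proposition
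holds in two dimensions.

\end{document}
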